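# Coordinated Vehicle Platooning on Networks with Bounded Branching: The Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Connected vehicles can save fuel by adjusting their speeds to form platoons. Optimal real-time coordination is understood at a single junction, but real-time methods for networks have been assessed mainly by simulation. We determine how much is lost on a network by not knowing the trips in advance. Identical point vehicles enter at arbitrary times, reveal a fixed route on entry, and may change speed and overtake anywhere. The cost is the value of time and fuel in excess of an ideal in which every vehicle always drafts at the most economical speed. The network may have merges, diverges and cycles. It enters our bounds through a branching number $k$, which for unique shortest paths is at most the skeleton dimension. If route lengths are within a factor $\Delta\ge16$ of each other, we give a randomized online policy whose expected cost is $O(k^6\log\Delta/\log\log\Delta)$ times the clairvoyant optimum, whatever the size of the network and the volume of traffic. No online policy has a better dependence on $\Delta$, even for $k=2$. The policy calls an offline planner, whose running time we do not bound. For merging trees with a common destination, we give a local rule that needs no planner and is within a constant factor of the optimum for every $\Delta$.

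## 1 Introduction

A truck that closely follows another burns less fuel. To obtain this saving, trucks with different origins and departure times must be brought together, and the necessary speed changes cost time and fuel. An operator who knows every trip beforehand faces a scheduling problem. An operator who learns of each truck only when it enters the road faces a harder one.

Xiong, Sha and Jin [1] solved the second problem at one junction. They showed that a threshold on the predicted headway is optimal under renewal arrivals, and they named centralized and distributed coordination on networks as their first direction for future work. In this paper, we study that problem with their time and fuel costs. We ask how close a real-time policy can come to an operator who knows all trips.

Earlier guarantees for real-time policies mostly concern one location. Threshold policies are optimal at a junction [1] and at a station [2]. Johansson et al. [3] derive optimal release rules at individual hubs under independence assumptions, and approximate rules otherwise. For networks, Larson et al. [4] proposed distributed controllers, van de Hoef et al. [5] combined pairwise speed plans, and Johansson et al. [6] used receding horizons. The policy of [1] has been simulated on general networks in [7]. Luo [8] gave approximation guarantees for offline scheduling on trees. To our knowledge, no earlier online policy for speed-based coordination on networks has a guarantee, relative to the clairvoyant optimum of the excess cost, that is independent of network size and traffic volume.

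In our formulation, arrivals are arbitrary, so renewal, time-varying and correlated traffic are all covered. Vehicles are identical points on fixed routes. Unlike in [1], they may change speed and overtake anywhere. We assume that at most $k$ different paths lead from any point to the halfway marks of the trips that continue a given distance from it. This is a version of the skeleton dimension of Kosowski and Viennot [9], who introduced it to describe real road networks.

Our main result (Theorem 1) is that, for each fixed $k\ge2$, the best competitive ratio over these networks is $\Theta(\log\Delta/\log\log\Delta)$, where $\Delta$ bounds the ratio of route lengths. For fixed $k$ and trips of comparable length, advance knowledge is therefore worth only a constant factor. This is a statement about information: the policy solves offline problems, and we do not bound their running time. We also show (Theorem 2) that on merging trees with a common destination, a simple rule involving only neighboring groups of vehicles is constant-competitive for all $\Delta$.

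The proofs borrow several ideas.

- The lower bound adapts the nested instances for online facility location of Meyerson [10] and Fotakis [11]. Fotakis [12] showed that allowing clusters to merge makes that problem constant-competitive.
- Random moves with weights inversely proportional to distance go back to the Harmonic algorithm [13]. State-dependent Poisson clocks are used for clustering with movement cost in [14], where the number of centers is fixed and moving a center costs the same whatever its load.
- Our random choice of hubs, and the way we count them, come from [9].
- On a line, the relaxed cost below has the form of the branched transport functional in [15], which explains why square roots of platoon sizes appear.

Section 2 gives the model. Section 3 states the main theorem and develops its two tools. Section 4 constructs the policy and proves the upper bound. Section 5 proves the lower bound, and Section 6 concludes.

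## 2 Modeling and Formulation

### 2.1 Modeling

#### 2.1.1 Network and trips

A network is a finite directed graph whose links are road segments of positive length, together with a finite set of admissible *routes*. A route is a directed path with no repeated point. Route lengths are within a factor $\Delta$ of each other. We take $\Delta\ge16$, and logarithms are to base 2.

**Definition 1.** The *branching number* is the least integer $k$ with the following property. For every point $p$ and every $x>0$, the routes that pass through $p$ and continue for at least $2x$ use at most $k$ distinct paths over the next distance $x$.

If routes are unique shortest paths, $k$ is at most the skeleton dimension of [9], which is defined with $3x/2$ in place of $2x$.

An instance is a finite set of trips. Vehicle $i$ enters at time $t_i$ and follows an admissible route of length $L_i$.

#### 2.1.2 State: lead over the nominal position

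We choose units so that the most economical speed is 1. A *schedule* specifies the distance $y_i(t)$ that vehicle $i$ has covered by time $t\ge t_i$. The function $y_i$ is continuous, nondecreasing and piecewise linear with finitely many pieces. It starts at 0, reaches $L_i$, and by convention has slope 1 afterwards. The vehicle is *on the road* when $y_i(t)<L_i$. Its *lead* is
$$z_i(t)=y_i(t)-(t-t_i).$$

As in [1], we neglect the headway within a platoon and the time needed to change speed. A *platoon* is the set of vehicles on the road at one point, and it may be a single vehicle.

#### 2.1.3 Problem definition

In [1], driving at speed $v$ costs $w_1+w_2\alpha v^3$ per unit time, plus a fixed amount per unit distance. Each follower in a platoon saves $w_2\eta\phi$ per unit distance. With $v_0=(w_1/2w_2\alpha)^{1/3}$,
$$w_1+w_2\alpha v^3=3w_2\alpha v_0^2\,v+w_2\alpha(v+2v_0)(v-v_0)^2 .$$
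The first term on the right integrates to a constant on a fixed route. Subtract the ideal cost, in which every vehicle always drives at $v_0$ as a follower, and rescale so that $v_0=1$. What remains is
$$\mathrm{cost}(Y)=g\cdot(\text{total distance driven by platoons})+\sum_i\int(\dot y_i+2)(\dot y_i-1)^2\,dt, \tag{1}$$
where $g=\eta\phi/(\alpha v_0^2)$. The nominal values in [1] give $g\approx0.18$. Throughout, $C$ and $c$ denote positive constants that depend only on $g$.

Let OPT be the infimum of (1) over all schedules. An *online policy* knows the network and learns of trip $i$, including its route, at time $t_i$. It may randomize, and the instance does not depend on its random choices.

**Problem 1.** Find the smallest $\rho$ for which an online policy satisfies $\mathbb E[\mathrm{cost}]\le\rho\cdot\mathrm{OPT}$ on every instance. Such a policy is called $\rho$-*competitive*.

### 2.2 Relaxed schedules

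A *relaxed schedule* allows any continuous piecewise linear $y_i\ge0$ with finitely many pieces, $y_i(t_i)=0$, and slope 1 eventually. Speeds may be negative. A schedule is *moderate* if all speeds lie in $[1/2,3/2]$.

For any of these, let $K(t)$ be the number of platoons, and put
$$H(T)=\int_{-\infty}^TK(t)\,dt,\qquad E(T)=\sum_{i:\,t_i\le T}\int_{t_i}^T\dot z_i^2\,dt .$$
We call $H=H(\infty)$ the *platoon time* and $E=E(\infty)$ the *effort*.

**Lemma 1.**

(a) Every schedule has $H+E\le C\cdot\mathrm{cost}$. Every moderate schedule has $\mathrm{cost}\le C(H+E)$.

(b) A relaxed schedule can be converted online into a moderate schedule whose $H+E$ is at most five times as large.

*Proof.* (a) A platoon of size $m$ and speed $u\ge0$ pays at a rate of at least
$$gu+2m(u-1)^2\ge\min(g/2,1/4)+m(u-1)^2.$$
If $u\le3/2$, it pays at a rate of at most $\frac32g+\frac72m(u-1)^2$.

(b) Let the new lead $\tilde z_i$ follow $z_i$ when the two are equal and $|\dot z_i|\le1/2$. Otherwise let it chase $z_i$ with slope $\pm1/2$.

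On a maximal interval $I$ where the leads differ, $\tilde z_i$ has constant slope, and the leads agree at both ends. By Cauchy–Schwarz,
$$\int_I\dot z_i^2\ge |I|/4=\int_I\dot{\tilde z}_i^2 .$$
Thus the effort does not increase. Counting the vehicle as a separate platoon on these intervals adds at most $4E$ to the platoon time. Resetting the slope to 1 after the vehicle exits only lowers the effort. ∎

## 3 Optimal Competitive Ratio under General Arrivals

**Theorem 1.**

(a) On every network with branching number $k$ and route lengths within a factor $\Delta\ge16$, there is a randomized online policy, with speeds in $[1/2,3/2]$, such that on every instance
$$\mathbb E[\mathrm{cost}]\le Ck^6\,\frac{\log\Delta}{\log\log\Delta}\,\mathrm{OPT}.$$

(b) For every $\Delta\ge16$ there is such a network with $k\le2$ on which every randomized online policy has competitive ratio at least $c\log\Delta/\log\log\Delta$.

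Part (a) holds instance by instance. Under any arrival law over a finite period, it therefore also bounds the loss relative to the best policy that knows the law.

The policy alternates between computing a schedule that would have been good in hindsight and moving the vehicles into it. We need two tools. The first handles vehicles that have just entered. The second bounds the cost of changing from one schedule to another.

### 3.1 Merging networks

In this subsection the network is a tree directed toward a root, and every route ends at the root. Distances are measured in the underlying undirected tree.

**Theorem 2.** On every such network and every instance, Algorithm 1 satisfies $\mathbb E[\mathrm{cost}]\le C\cdot\mathrm{OPT}$.

The algorithm divides the vehicles into *groups*. Each group has a *marker*, a virtual point that moves toward the root at speed 1 and stops there. A group and its marker are *active* until then. A group consists of *convoys*, which are sets of vehicles that travel together and pursue the marker.

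Pair each active marker with a nearest active marker upstream of it, if there is one, breaking ties by a fixed rule. Each group is then in at most two pairs, and the pairs form disjoint chains. The *gap* of a pair is the distance between its markers. Its *junior* is the smaller group, or the upstream group if the sizes are equal.

**Algorithm 1 (local merging).** Put $a=1/12$.

1. An entering vehicle forms a new group and a new convoy, with the marker at its entry point. Active groups whose markers coincide unite.
2. *Fair merge.* A pair with gap $d$ and a junior of size $m$ unites at Poisson rate $a/(d\sqrt m)$. The union keeps the marker of a uniformly random member.
3. *Pull.* Suppose that a group of size $m$ is in two pairs and is junior in at least one. Let $d$ be the smaller of its gaps. At rate $a/(16d\sqrt m)$ it joins the neighbor across that gap, whose marker is kept.
4. A convoy of size $m$ drives at speed $1+1/(2\sqrt m)$ if it is farther from the root than its marker. It drives at $1-1/(2\sqrt m)$ if it is nearer, and at 1 otherwise. Convoys of one group fuse when they meet.

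Let $N(t)$ be the number of convoys on the road. The resulting schedule is moderate, with $K\le N$ and $\dot E\le N/4$. Convoys never split, so $N$ increases only at entries. By Lemma 1, Theorem 2 follows from the next proposition.

**Proposition 1.** For every fixed moderate schedule $Y^*$ and every $T$,
$$\mathbb E\int_{-\infty}^TN\,dt\le C\big(H^*(T)+E^*(T)\big).$$

Stars refer to $Y^*$. Let $n(t)$ be the number of active groups. Let $\ell(t)$ be the number of active markers with no marker upstream, which is also the number of chains. We bound $N$ by $n$, then $\ell$ by $K^*$, and finally $n$.

For a fixed instance there are finitely many unions, and the gaps take finitely many positive values. All rates are therefore bounded. The *drift* of a potential is its derivative between events plus the sum, over the clocks in steps 2 and 3, of rate times expected jump. Suppose that a nonnegative potential starts at zero and does not jump upward at any other event. Then Dynkin's formula shows that the expected integral of its drift is nonnegative. Integrals in this subsection end at $T$.

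#### 3.1.1 Convoys and chains

**Lemma 2.** $\mathbb E\int N\le2\,\mathbb E\int n$.

*Proof.* Let $\Psi$ be the sum, over convoys on the road, of $\sqrt m$ times the distance to the marker, where $m$ is the size of the convoy. Entries, exits and fusions do not increase $\Psi$.

At most $n$ convoys are at their markers. Every other convoy approaches its marker at rate at least $1/(2\sqrt m)$. This is also true when they are on different branches, since both then move toward the junction between them. Hence $\dot\Psi\le-(N-n)/2$ between events.

Consider a group of size $M$. A fair merge in which it is junior displaces its marker at expected rate at most $a/\sqrt M$. For a fair merge with a junior of size $m$, the rate is $a\sqrt m/(m+M)\le a/\sqrt M$. Including its own pull, the total is at most $3a/\sqrt M$. The clocks thus add at most $3a=1/4$ to the drift of each convoy's term. The drift of $\Psi$ is at most $n/2-N/4$. ∎

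**Lemma 3.** $\int\ell\le\frac52\int K^*$.

*Proof.* Let $W$ be the union of the paths to the root from the active markers. Define $W^*$ in the same way from the platoons of $Y^*$. Consider the length of $W\setminus W^*$. An entry adds the same path to both sets, and a union of groups can only shrink $W$. Neither increases this length.

The motion of $Y^*$ increases it at rate at most $\frac32K^*$. Each of the $\ell$ topmost markers that lies outside $W^*$ decreases it at rate 1. A topmost marker inside $W^*$ has a platoon of $Y^*$ at or upstream of it, and these platoons are distinct for distinct topmost markers. So the length changes at rate at most $\frac32K^*-(\ell-K^*)$. It starts at zero and stays nonnegative. ∎

#### 3.1.2 Number of groups

**Lemma 4.** $\mathbb E\int n\le C\,\mathbb E\int(\ell+K^*)+CE^*(T)$.

*Proof.* For an active group $A$, let $e_A$ be the average distance from its marker to the positions of its members in $Y^*$. Vehicles that have finished in $Y^*$ are placed at the root. Put
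$$\Phi=\sum_A\sqrt{|A|}\,e_A .$$
Each vehicle's distance has weight $|A|^{-1/2}$ in this sum, and unions only lower the weights. Entries, coincidences of markers and deactivations do not increase $\Phi$. Between events,
$$\dot\Phi\le\sum_A|A|^{-1/2}\sum_{i\in A}|\dot z_i^*|\le\sqrt{n\dot E^*}. \tag{2}$$

In a fair merge with gap $d$ and junior size $m$, the expected marker displacement summed over all members is at most $2md$. So any fair merge contributes at most $2a$ to the drift. Similarly, any pull contributes at most $a/16$.

*Step 1: reduction to a line.* Fix a time and put $b=\ell+K^*$. Call a point *special* if it holds a platoon of $Y^*$ or is a branch point of $W\cup W^*$. There are at most $2b$ special points, and each lies on the closed segments of at most two pairs. Delete these pairs. The chains break into at most $5b$ pieces, which we call *runs*.

Identify the segment spanned by a run with $[0,\lambda]$. A pair in the run is *good* if its gap is at most $\lambda/9$. At most eight pairs in each run fail this test. A group is *regular* if it is in two good pairs. All but $O(b)$ pairs are good, and all but $O(b)$ groups are regular.

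The segment of a run with at least two markers contains no special point. Every position in $Y^*$ is therefore reached from it through one of its two ends. For a group with marker at $x\in[0,\lambda]$, let $f$ be the fraction of its members whose positions in $Y^*$ are reached through $\lambda$. Then
$$e\ge(1-f)x+f(\lambda-x). \tag{3}$$
Moving the marker by a signed amount $\delta$ within the segment changes the members' average distance by $(1-2f)\delta$.

*Step 2: fair merge of a good pair.* Let the markers be at $x_1$ and $x_2=x_1+d$, with group sizes $m_1$ and $m_2$. Put $M=m_1+m_2$ and $\mu=m_1m_2M^{-3/2}$. The expected jump of $\Phi$ is
$$2\mu d(f_2-f_1)-\kappa_1e_1-\kappa_2e_2,$$
where
$$\kappa_i=\sqrt{m_i}\Big(1-\sqrt{m_i/M}\Big)\ge\frac{\sqrt{m_i}\,(M-m_i)}{2M}.$$
Both $\kappa_i$ are at least $\mu/2$. For the junior, with size $m$ and average distance $e$, the coefficient is also at least $\sqrt m/4$. Averaging the two bounds gives
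$$\kappa_1e_1+\kappa_2e_2\ge\frac\mu4(e_1+e_2)+\frac{\sqrt m}8\,e .$$

If $f_2\ge f_1$, then (3) gives
$$e_1+e_2\ge(1-f_1)x_1+f_2(\lambda-x_2)\ge(f_2-f_1)(\lambda-d)\ge8d(f_2-f_1).$$
The resulting inequality is trivial if $f_2<f_1$. So the expected jump is at most $-\sqrt m\,e/8$. The pair contributes at most $-ae/(8d)\le0$ to the drift.

*Step 3: regular juniors.* Take a regular group of size $m$ that is junior in a pair with gap $d$. We show that this fair merge and the group's pull together contribute at most $-a/32$.

Reflecting the segment if necessary, assume that the marker is at $x\le\lambda/2$. By (3), $e\ge\max(x,f\lambda/2)$.

- (i) Suppose $e\ge d$. The two contributions total at most $-a/8+a/16$.
- (ii) Suppose $e<d$. The gap $d'$ on the side of 0 satisfies $d'\le x<d$, so the pull is toward 0. Also $f<2d/\lambda<1/4$. The pull therefore lowers $\Phi$ by at least $\sqrt m\,d'/2$, and it contributes at most $-a/32$.

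*Step 4: summation.* There are $n-\ell$ pairs, each with one junior, so at least $(n-\ell)/2$ groups are juniors. Distinct juniors use distinct clocks in Step 3. The remaining good pairs contribute at most zero, and all other clocks contribute $O(b)$. With (2), the drift of $\Phi$ is at most
$$-\frac{an}{64}+Cb+\sqrt{n\dot E^*}\le-\frac{an}{128}+C(b+\dot E^*).\qquad∎$$

Lemmas 2–4 prove Proposition 1, and hence Theorem 2.

### 3.2 Switching between schedules

We return to a general network with branching number $k$. Two schedules may group the vehicles very differently. Interpolating between them could separate every vehicle from every other, and so could passing through the nominal positions. The next result avoids both.

**Proposition 2.** Let $r>0$, $b\ge1$ and $\Lambda\ge8b$. Consider a set of trips with
$$T-br\le t_i\le T-r,\qquad T-t_i\le L_i-8r .$$
Let $Y$ and $Y'$ be relaxed schedules for these trips, with leads in $[-r,r]$ up to time $T$. Using only their histories up to $T$, we can change the leads from $z_i(T)$ to $z_i'(T)$ during $[T,T+r/2]$, keeping them in $[-r,r]$, with platoon time plus effort at most
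$$\sum_{Z\in\{Y,Y'\}}\left[2kr\,K_Z(T)+\frac{k^{\lceil\log(b+2)\rceil}}{\Lambda}H_Z(T)+2\Lambda E_Z(T)\right]. \tag{4}$$

The parameter $\Lambda$ shifts the charge from platoon time to effort. This freedom is the source of the factor $1/\log\log\Delta$ in Theorem 1. We first iterate Definition 1.

**Lemma 5.** The routes that pass through a point and continue for at least $x+r$ use at most $k^{\lceil\log(1+x/r)\rceil}$ paths over the next distance $x$.

*Proof.* There are at most $k$ choices for the first half of the next distance $x+r$. Given that choice, there are at most $k$ for the first half of the remainder, and so on. After $\lceil\log(1+x/r)\rceil$ steps the remainder is at most $r$. ∎

*Proof of Proposition 2.* Call a point a *station* if it holds a platoon of $Y$ or $Y'$ at time $T$. There are at most $S=K_Y(T)+K_{Y'}(T)$ stations.

Let $G_i$ be the set of $z\in[-r,r]$ such that the point at distance $T-t_i+z$ along route $i$ is a station. This finite set contains $z_i(T)$ and $z_i'(T)$. Let $\sigma_i\le T$ be the first time at which $z_i$ lies in $G_i$, and put $a_i=z_i(\sigma_i)$. Define $\sigma_i'$ and $a_i'$ from $Y'$ in the same way. Both leads are continuous and start at 0. Hence either $a_i=a_i'$, or these are consecutive elements of $G_i$ on opposite sides of 0.

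Put $\delta=br/\Lambda\le r/8$. The switch has three stages.

1. *Rewind.* During the first $\delta$, let $s$ decrease linearly from $T$ to $T-br$. Vehicle $i$ has lead $z_i(\max(s,\sigma_i))$.
2. *Cross.* During the next $r/2-2\delta$, change its lead linearly from $a_i$ to $a_i'$.
3. *Replay.* During the last $\delta$, let $s$ increase linearly from $T-br$ to $T$. Vehicle $i$ has lead $z_i'(\max(s,\sigma_i'))$.

We count the occupied points at a time $t$ in three cases.

- A vehicle resting at lead $a_i$ or $a_i'$ is at distance $t-T\le r/2$ past a station, and its route continues at least $7r$ past that station. Such vehicles occupy at most $kS$ points.
- A crossing vehicle with $a_i\ne a_i'$ is within $3r$ past the upstream one of its two stations, and its route continues at least $8r$ past it. The other station is the next one on its route. Its position is thus determined by the upstream station, the next $3r$ of its route, and its direction of crossing. Such vehicles occupy at most $2kS$ points.
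- A rewinding vehicle with $s\ge\sigma_i$ is at distance $t-s\le(b+1)r$ past its position in $Y$ at time $s$, and has more than $r$ left to drive. By Lemma 5, such vehicles occupy at most $k^{\lceil\log(b+2)\rceil}K_Y(s)$ points. The same holds for the replay, with $Y'$.

Since $|ds|=\Lambda\,dt$, integration bounds the platoon time by the first two terms in (4).

Rewinding and replaying require effort at most $\Lambda(E_Y(T)+E_{Y'}(T))$. Crossing lasts at least $r/4$, so it requires at most $(8/r)\sum_i(a_i^2+a_i'^2)$. By Cauchy–Schwarz, $\sum_ia_i^2\le brE_Y(T)$, and similarly for $Y'$. Since $8b\le\Lambda$, the effort is bounded by the last term in (4). ∎

## 4 Solution Algorithm

This section constructs the policy and proves Theorem 1(a).

### 4.1 Re-planning in hindsight

Fix an integer $\beta\ge1$ and put $B=2^\beta$. Let $L_{\min}$ be the length of the shortest admissible route. Class $q=0,1,\ldots$ consists of the trips with $B^qL_{\min}\le L_i<B^{q+1}L_{\min}$. There are at most $1+(\log\Delta)/\beta$ nonempty classes, and we treat each separately.

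For class $q$, put $r=B^qL_{\min}/16$, so that $16r\le L_i<16Br$. Choose $U$ uniformly in $[0,1]$ and put $T_j=(j+U)r$ for integers $j$. *Batch* $j$ consists of the trips of the class that enter during $[T_{j-2},T_{j-1})$. The trips of the class that are planned in round $j$ are
$$V_j=\{i:\ t_i<T_{j-1},\ \ T_j-t_i\le L_i-8r\}.$$
A trip in batch $j$ is planned in consecutive rounds starting with round $j$, and in at most $16B$ rounds.

A *plan* for round $j$ is a relaxed schedule for $V_j$ whose leads always lie in $[-r,r]$. It starts at the original entry times and need not agree with what the vehicles actually did. Its value is
$$J_j=k\left[rK(T_j)+rK(T_{j+1})+\int_{T_{j-2}}^{T_{j+10}}K\,dt\right]+\frac{H(T_{j+1})}{B}+\Lambda_BE,\qquad \Lambda_B=128Bk^{\beta+5}. \tag{5}$$
If $V_j$ is nonempty, the infimum of $J_j$ is positive, so some plan is within a factor 2 of it.

New vehicles are assigned to merging trees as follows. Take a Poisson process of unit intensity on the product of the network and $[0,\infty)$, and call the second coordinate the *mark*. The *hub* of a trip is the point with the lowest mark between distances $3r$ and $4r$ along its route. Represent each position before the hub by the section of route from that position to the hub. For each hub, these sections form a tree directed toward it. Vehicles that coincide in such a tree also coincide on the road.

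**Algorithm 2 (one class).**

1. Until time $T_j$, the vehicles of batch $j$ follow Algorithm 1, run separately in each hub's tree.
2. At time $T_j$, choose a plan $Y^j$ whose value is within a factor 2 of the infimum of (5).
3. During $[T_j,T_j+r/2]$, switch the vehicles of $V_j$ to the leads $z_i^j(T_j)$ by Proposition 2.
   - Batch $j$ switches from its schedule in step 1, with $b=2$ and $\Lambda=16k$.
   - The other vehicles switch from $Y^{j-1}$, with $b=16B$ and $\Lambda=\Lambda_B$.
4. During $[T_j+r/2,T_{j+1}]$, give each $i\in V_j$ the lead $z_i^j(2t-T_{j+1})$. It then agrees with $Y^j$ at time $T_{j+1}$.
5. From $T_{j+1}$ on, each vehicle in $V_j\setminus V_{j+1}$ follows $Y^j$.

Step 1 lasts at most $2r$ for each vehicle and is moderate. So no vehicle reaches its hub during it, and all leads stay in $[-r,r]$, as step 3 requires. Every step uses only trips that have already entered. Together, the classes define an online relaxed schedule. The vehicles track it by Lemma 1(b).

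### 4.2 Cost of the algorithm

By Lemma 1, we may fix a moderate schedule $Y^*$ for the whole instance with $H^*+E^*\le C\cdot\mathrm{OPT}$. Let $E_q^*$ be the effort that it spends on class $q$.

**Proposition 3.** The relaxed schedule for class $q$ satisfies
$$\mathbb E[H+E]\le C\big(k^2H^*+B^2k^{\beta+5}E_q^*\big).$$

We bound the entry phase and the plans in turn. Let $X_j$ be the integral, up to $T_j$, of the number of convoys of batch $j$.

**Lemma 6.** $\mathbb E\sum_jX_j\le C(kH^*+E_q^*)$.

*Proof.* Condition on $U$. Up to time $T_j$, a vehicle of batch $j$ covers at most $3r$ in $Y^*$. We may therefore regard $Y^*$ as a schedule in the hub trees, although one platoon on the road may become several platoons there.

Consider a platoon of $Y^*$ at a point $p$. Its members from batch $j$ have more than $8r$ left to drive, so they use at most $k$ paths over the next $4r$. On each path, every hub is the point with the lowest mark in some window of length $r$. It therefore has the lowest mark in an interval of length $r/2$ on at least one side of it. The expected number of such points on the path is at most
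$$2\cdot4r\int_0^\infty e^{-sr/2}\,ds=16 .$$
The platoon thus becomes at most $16k$ platoons in expectation.

Apply Proposition 1 in each tree, conditionally on the hubs, and then average over the hubs. This bounds $\mathbb E[X_j\mid U]$ by $Ck\int_{T_{j-2}}^{T_j}K^*$ plus $C$ times the effort of batch $j$ in $Y^*$. Sum over $j$. ∎

**Lemma 7.** $\mathbb E\sum_jJ_j(Y^j)\le C(kH^*+B^2k^{\beta+5}E_q^*)$.

*Proof.* Restrict $Y^*$ to class $q$ and clip every lead to $[-r,r]$. Call the result $\hat Y$. It does not depend on $U$, its effort is at most $E_q^*$, and its speeds are at least $1/2$. So each vehicle is on the road for at most $32Br$.

If clipping affects a vehicle while it is on the road, Cauchy–Schwarz shows that its effort in $Y^*$ is at least $r^2/(32Br)$. Count each such vehicle as a separate platoon throughout its trip. This gives
$$\hat H\le H^*+(32B)^2E_q^* .$$

The restriction of $\hat Y$ to $V_j$ is a plan for round $j$. We sum its value over $j$, term by term.

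- The random offset gives $\mathbb E\sum_jr\hat K(T_j)=\hat H$.
- The integrals over $[T_{j-2},T_{j+10}]$ sum to at most $12\hat H$.
- Trips in $V_j$ enter after $T_j-16Br$, so the terms $H(T_{j+1})/B$ sum to at most $17\hat H$.
- Each trip is planned at most $16B$ times, so the effort terms sum to at most $16B\Lambda_BE_q^*$.

The expected total is at most $Ck\hat H+16B\Lambda_BE_q^*$. The chosen plans have at most twice this value. ∎

*Proof of Proposition 3.* We charge the platoon time and effort of each step to $X_j$ or to (5). Restricting a schedule to fewer vehicles increases none of $K$, $H$ and $E$.

Step 1 contributes at most $2X_j$ for batch $j$.

Consider the switch of batch $j$. No vehicle joins this batch after $T_{j-1}$, so its number of convoys is nonincreasing on $[T_{j-1},T_j]$. Hence its old schedule has $rK(T_j)\le X_j$. With $b=2$ and $\Lambda=16k$, the old schedule contributes at most $CkX_j$ to (4). The plan $Y^j$ contributes at most $CJ_j(Y^j)$, because the history of this batch starts no earlier than $T_{j-2}$.

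For the other switch, $\lceil\log(16B+2)\rceil=\beta+5$ and $k^{\beta+5}/\Lambda_B\le1/B$. So (4) is at most $2J_{j-1}(Y^{j-1})+2J_j(Y^j)$.

In step 4, put $s=2t-T_{j+1}$. Each vehicle is at distance $t-s\le r/2$ past its position in $Y^j$ at time $s$, and its route continues at least $6r$ past that position. There are thus at most $kK_{Y^j}(s)$ platoons, and the effort is at most twice that of $Y^j$.

A vehicle in step 5 has $T_{j+1}-t_i>L_i-8r$ and lead at least $-r$. It is therefore off the road from $T_{j+10}$ on. Steps 4 and 5 together contribute at most $CJ_j(Y^j)$.

In total, $H+E\le C\sum_j\big(kX_j+J_j(Y^j)\big)$. Apply Lemmas 6 and 7. ∎

### 4.3 Choice of the class width

*Proof of Theorem 1(a).* Sum Proposition 3 over the classes. The term $H^*$ appears once for each class, whereas $\sum_qE_q^*=E^*$. By Lemma 1, the competitive ratio is at most
$$C\left[k^2\Big(1+\frac{\log\Delta}{\beta}\Big)+k^5(4k)^\beta\right]. \tag{6}$$
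Take
$$\beta=\max\left\{1,\left\lfloor\frac{\log\log\Delta}{2\log4k}\right\rfloor\right\}.$$
Then $\beta\ge\log\log\Delta/(4\log4k)$ and $(4k)^\beta\le\max\{4k,\sqrt{\log\Delta}\}$. Substitution in (6) gives the claim. ∎

**Remark 1.** The upper bounds extend in three ways.

- A planner that only approximates (5) multiplies (6) by at most its approximation factor.
- Speeds can be confined to $[1-s,1+s]$ for any $0<s\le1/2$ by using slope $s$ in Lemma 1(b). The constants then depend on $s$.
- Suppose that platoons are limited to $m_0$ vehicles, so that $m$ coincident vehicles count as $\lceil m/m_0\rceil$ platoons. Our cost rises by at most $g\sum_iL_i/m_0$, which every schedule must then pay. The competitive ratios rise by at most 1.

## 5 Lower Bound

This section proves Theorem 1(b). We send waves of vehicles down a main road that then fans out. A clairvoyant operator aligns the waves slowly and cheaply. An online operator learns too late where to align them.

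### 5.1 Setting

Fix an integer $I\ge2$. Put $R=256I$ and $L_j=2R^{I-j}$ for $0\le j\le I$.

The network is a main road leading into a complete binary tree with $2^h$ leaves. The forks are at distances $1,\frac12,\ldots,2^{1-h}$ from the leaves, so the tree has total length $G=h+1$. Routes run to the leaves from the points of the main road at distances $L_1,\ldots,L_I$ from them. Their lengths are within a factor $R^{I-1}$. Every interval $(x/2,x]$ contains at most one fork distance, so $k\le2$.

Put $\varepsilon=G/2^h$ and $u_j=\sqrt{\varepsilon L_j/I}$. Take $h$ so large that $G\ge L_1$ and $u_0\le1$. Note that
$$u_j\le\frac{u_{j-1}}{16},\qquad\sqrt{4\varepsilon L_j}=\frac{u_{j-1}}8. \tag{7}$$

Let $\tau_1=0$ and $\tau_{j+1}=\tau_j\pm u_j$, with independent uniform signs. Then
$$|\tau_I-\tau_j|\le\tfrac{16}{15}u_j,\qquad|\tau_j|\le\tfrac1{15}. \tag{8}$$
For $1\le j\le I$, wave $j$ has one vehicle for each leaf. Its vehicles enter together, at distance $L_j$ from the leaves, at time $\tau_j-L_j$.

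A vehicle's *predicted arrival time* is the current time plus its remaining distance. For a vehicle $i$ of wave $j$, this equals $\tau_j-z_i(t)$.

### 5.2 Performance comparison

**Lemma 8.** For every choice of signs, $\mathrm{OPT}\le CG$.

*Proof.* Let every wave drive at constant speed so as to reach the first fork at time $\tau_I-1$, and at speed 1 afterwards. By (8), this schedule is moderate, and wave $j$ spends between $L_j/3$ and $L_j$ on the main road.

Each of its vehicles uses effort at most $3(\tau_I-\tau_j)^2/L_j\le4\varepsilon/I$, so $E\le4G$. One platoon traverses each link of the tree, so $H\le\sum_{j=1}^IL_j+G\le3G$. Apply Lemma 1(a). ∎

**Lemma 9.** Every online policy has expected cost at least $c(I-1)G$.

*Proof.* Consider a vehicle of wave $j<I$. At time $s_j=-L_{j+1}-1$ it has entered, and no later wave has. Its predicted arrival time $\psi$ at that moment is therefore independent of the sign in $\tau_{j+1}=\tau_j\pm u_j$. Call the vehicle *unlucky* if $|\psi-\tau_{j+1}|\ge u_j$. This has probability at least $1/2$.

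Call an unlucky vehicle *stranded* if its total effort is at most $\varepsilon$. The lead of such a vehicle changes by at most $\sqrt{\varepsilon t}$ during any interval of length $t$. By (7), its predicted arrival time stays within $u_{j-1}/8$ of $\tau_j$ for a time $4L_j$ after entry. In particular, it is still on the main road at $s_j$, and it finishes before time 1.

Since $1-s_j\le4L_{j+1}$, its predicted arrival time also stays within $u_j/8$ of $\psi$ after $s_j$. By (7) and (8), while it is in the tree, the distance from this prediction to $\tau_I$ is at least
$$u_j-\tfrac18u_j-\tfrac1{15}u_j>\tfrac12u_j$$
and at most
$$\tfrac18u_{j-1}+\tfrac1{15}u_{j-1}<\tfrac12u_{j-1}.$$
These ranges are disjoint for different $j$. So stranded vehicles of different waves never pass a point of the tree at the same time.

Let $\nu(p)$ be the number of leaves beyond a point $p$ of the tree. Each wave has $\nu(p)$ vehicles passing $p$. The number of platoons passing $p$ is thus at least the number of stranded vehicles passing it, divided by $\nu(p)$. By symmetry, $\int dp/\nu(p)$ along the tree portion of any route is $G/2^h=\varepsilon$. Hence each stranded vehicle accounts for at least $g\varepsilon$ in the first term of (1).

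An unlucky vehicle that is not stranded accounts for at least $2\varepsilon$ in the second term of (1). The expected number of unlucky vehicles is at least $(I-1)2^h/2$. The expected cost is therefore at least $\min(g,2)(I-1)G/2$. ∎

*Proof of Theorem 1(b).* By Lemmas 8 and 9, for every online policy some choice of signs gives a ratio of at least $c(I-1)$. For large $\Delta$, take the largest $I$ with $(256I)^{I-1}\le\Delta$. It satisfies $I-1\ge c\log\Delta/\log\log\Delta$. For bounded $\Delta$, the claim holds because every competitive ratio is at least 1. ∎

**Remark 2.** Some dependence on $k$ in Theorem 1(a) is necessary. Join all the leaves at one point and append a common road of length $L_1$. Route lengths are now within a factor 2. The optimum is still at most $CG$, and the proof of Lemma 9 applies to the original portion of each route. Since $I$ is arbitrary, no bound in terms of $\Delta$ alone holds on all networks.

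## 6 Concluding Remarks

We have determined the worst-case value of advance trip information for speed-based platooning on networks with bounded branching. It is a factor $\Theta(\log\Delta/\log\log\Delta)$ in the excess cost, and the upper bound does not depend on the number of junctions, the number of vehicles or the arrival process. On merging trees with a common destination, a local rule reduces the factor to a constant.

Three questions remain. The first is whether the planning problem (5) can be approximated within a constant factor in polynomial time. The second is the correct dependence on $k$. We have not optimized it or the constants, and the bounds describe scaling rather than the savings to expect on a particular highway. The third is how the guarantees change with positive headways, acceleration costs and background traffic.
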